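# Optimal moderate deviations and exact minimax constants for the mean density of random closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the mean density of an $n$-dimensional random closed set in $\mathbb R^d$, $1\le n<d$, can be estimated from $N$ independent copies. The mean density is assumed to have a known bound and to lie in a known Hölder ball of order $\beta>0$. Small pieces of the set are assumed to be uniformly close, in mean square, to a prescribed class of shapes. No Poisson structure or exponential moment is needed. In this setting we find, with exact constants, the minimax width of confidence bands, the best moderate deviation rate attainable by any estimator, and the minimax sup-norm risk. Truncated kernel estimators come arbitrarily close to these bounds, and Boolean models whose grains shrink with $N$ are asymptotically least favourable. The constant is the value of a geometric extremal problem. For $\beta\le1$ we solve this problem in closed form, in all dimensions, for locally flat sets and for upper Ahlfors regular sets. For example, for locally flat planar fibres with an $L$-Lipschitz mean density bounded by $M$, the minimax sup-norm risk on a square is asymptotic to $(\pi LM\log N/N)^{1/3}$.

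**MSC subject classifications:** Primary 62G07, 62C20, 60D05; secondary 60F10.

**Keywords and phrases:** Mean density, minimax constant, moderate deviations, confidence bands, germ–grain models, optimal kernel.

## 1. Introduction

Let $\Theta$ be a random closed set in $\mathbb R^d$ of locally finite $n$-dimensional Hausdorff measure, such as a system of fibres or surfaces. If the measure $\mathbb E[\mathscr H^n(\Theta\cap\cdot)]$ has a Lebesgue density $\lambda_\Theta$, this function is the *mean density* of $\Theta$. It is the basic first order characteristic of an inhomogeneous random set; see [1, 15].

Two estimators of $\lambda_\Theta$ from independent copies $\Theta^{(1)},\dots,\Theta^{(N)}$ have been studied in detail. One is based on the Minkowski content [14, 4, 3]. The other is the kernel estimator of Camerlenghi, Capasso and Villa [2], whose mean square error has order $N^{-4/(4+d-n)}$ under second order smoothness. Camerlenghi and Villa [5] proved large and moderate deviation principles for it when $\Theta$ is a Boolean model, and derived confidence intervals. They pointed to the lack of a general theory of density estimation for random sets, and asked whether Poisson independence is essential to their rates.

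These works analyse particular estimators. We know of no lower bound that applies to all estimators of a mean density with $n\ge1$. It has therefore been open how short a confidence interval can be, which moderate deviation rate is the best possible, and whether dependent grains make the problem harder.

We answer these questions in the minimax sense. Put $k=d-n$. Suppose that $\lambda_\Theta\le M$, that $\lambda_\Theta$ is $\beta$-Hölder with constant $L$, and that $\Theta$ satisfies the local second moment condition (H2) of Section 2. Then the smallest half-width of a fixed-width confidence band of level $1-p_N\geq1/2$ over a $q$-dimensional cube is asymptotic to
$$A\,L^{\frac{k}{2\beta+k}}\left[\frac{2M}{N}\Big(\frac{q\log N}{2\beta+k}+\log\frac1{p_N}\Big)\right]^{\frac{\beta}{2\beta+k}},$$
provided the expression in round brackets tends to infinity and is $o(N)$. The case $q=0$ is estimation at a point. Apart from $d,n,\beta$, the constant $A$ depends only on the admissible local shapes. It is unchanged if the set is known to be a Boolean model. For $\beta\le 1$ we compute $A$ and an optimal kernel, both for smooth grains and for grains subject only to an upper density bound, as in [5].

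The closest earlier results concern regression and ordinary densities. Exact sup-norm constants were found by Korostelev [9], by Donoho [7], who linked them to optimal recovery, and by Korostelev and Nussbaum [12] for densities on an interval. The minimax deviation criterion was studied in [10, 11]. From these papers we borrow the balance of worst-case bias against a Gaussian tail, and the lower bound through independent signs. The truncation we use is Catoni's [6].

Two difficulties are specific to random sets. First, the geometry of $\Theta$ can adapt to the kernel at the scale of the bandwidth, so the worst-case variance is itself an extremal problem. Second, the mean density must be perturbed through entire grains. A duality argument shows that these two effects match exactly, and the explicit constants come from identifying the extremal arrangements of grains.

Section 2 describes the model, and Section 3 states the main theorems. Statistical consequences and examples are given in Sections 4 and 5, and Section 6 discusses the scope of the results. The main proofs are in Appendix A.

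## 2. Preliminaries and notations

Throughout, $1\le n<d$ and $k=d-n$. We write $B_r(x)$ for a closed ball, $B_r=B_r(0)$, and $b_j$ for the volume of the unit ball of $\mathbb R^j$. For a set $Z$ put $\mu_Z=\mathscr H^n(Z\cap\cdot)$. For a Radon measure $\nu$ put
$$\nu(f)=\int f\,d\nu,\qquad \nu_{x,r}(E)=r^{-n}\nu(x+rE).$$
A *mollifier* is a smooth, even, compactly supported probability density.

### 2.1. Boolean models and classes of shapes

A Boolean model is a union of grains $y+Z(s)$, where $(y,s)$ runs through a marked Poisson process with intensity measure $f(y,s)\,dy\,Q(ds)$, and each $Z(s)$ is compact with finite $\mathscr H^n$-measure. Distinct grains almost surely overlap in $\mathscr H^n$-null sets, and the mean density is $\int f(\cdot,s)*\mu_{Z(s)}\,Q(ds)$; see [15, Lemma 3 and Proposition 5].

A *polyhedral grain* is a finite union of $n$-dimensional convex polytopes. A *class of shapes* is a set $\mathcal N$ of Radon measures on $\mathbb R^d$ such that:

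- **(S1)** $\mathcal N$ is vaguely closed, contains a nonzero measure, and $\sup_{\nu\in\mathcal N}\nu(B_1)<\infty$;
- **(S2)** if $\nu\in\mathcal N$, then every $\nu_{x,r}$ and every measure $\nu'\le\nu$ belongs to $\mathcal N$;
- **(S3)** the measures $\mu_Z\in\mathcal N$ with $Z$ polyhedral are vaguely dense in $\mathcal N$.

Such a class is compact and metrizable. The two main examples, checked in Section A.3, are
$$\mathcal N_{\rm flat}=\{\nu:\ \nu\le\mu_P\text{ for some affine $n$-plane }P\},$$
$$\mathcal N_\gamma=\{\nu:\ \nu(B_r(x))\le\gamma b_nr^n\text{ for all }x,r\},\qquad\gamma\ge1 .$$

Let $\operatorname{dist}(\mu,\nu)$ be the supremum of $|\mu(f)-\nu(f)|$ over all 1-Lipschitz $f$ vanishing outside $B_1$. In analogy with Tolsa's $\alpha$-numbers [13], put
$$\alpha(\mu)=\inf_{\nu\in\mathcal N}\operatorname{dist}(\mu,\nu).$$
The function $\operatorname{dist}(\mu,\cdot)$ is continuous on $\mathcal N$, so the infimum may be taken over a fixed countable set.

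### 2.2. Notations and assumptions

Fix a class of shapes $\mathcal N$ and numbers $\beta,L,M>0$. Let $\ell=\lceil\beta\rceil-1$ and, for a fixed norm on $\ell$-linear forms (the absolute value if $\ell=0$), let
$$[g]_\beta=\sup_{x\ne y}\frac{\|D^\ell g(x)-D^\ell g(y)\|}{|x-y|^{\beta-\ell}} .$$
Fix also $\eta:(0,1]\to(0,\infty]$ with $\eta(r)\to0$ as $r\to0$ and $\eta(r)\ge M^2b_d^2r^k$.

**Assumptions.** $\mathcal P$ is the class of all random closed sets $\Theta$ such that $\mu_\Theta$ is a random Radon measure and:

- **(H1)** $\Theta$ has a mean density with $\lambda_\Theta\le M$ and $[\lambda_\Theta]_\beta\le L$;
- **(H2)** $\mathbb E\big[\alpha((\mu_\Theta)_{x,r})^2\big]\le\eta(r)\,r^k$ for all $x\in\mathbb R^d$ and $r\in(0,1]$.

For regular sets, $r^k$ is the order of the probability of hitting $B_r(x)$. So (H2) says, roughly, that what is seen in a small ball which is hit is close to a member of $\mathcal N$. The following lemma gives a criterion for germ–grain models with dependent grains.

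**Lemma 1.** *Suppose that $\mu_\Theta=\sum_i\mu_{Z_i}$ and $\lambda_\Theta\le M$. Suppose that each $\nu_i=(\mu_{Z_i})_{x,r}$ satisfies $\alpha(\nu_i)^2\le\epsilon(r)\nu_i(B_1)$, and that*
$$\mathbb E\sum_{i\ne j}\mu_{Z_i}(B_r(x))\,\mu_{Z_j}(B_r(x))\le\epsilon'(r)\,r^{d+n}.$$
*Then $\mathbb E[\alpha((\mu_\Theta)_{x,r})^2]\le\big(\sqrt{Mb_d\,\epsilon(r)}+\sqrt{\epsilon'(r)}\big)^2r^k$.*

*Proof.* Let $a_i=\nu_i(B_1)$, labelled so that $a_1$ is the largest. Then $\alpha(\sum_i\nu_i)\le\alpha(\nu_1)+\sum_{i\ne1}a_i$. We have $\mathbb Ea_1\le Mb_dr^k$. Also $(\sum_{i\neq1}a_i)^2\le\sum_{i\ne j}a_ia_j$, because $a_i^2\le a_ia_1$. Minkowski's inequality gives the claim. □

For a Boolean model, the multivariate Mecke formula allows $\epsilon'(r)=M^2b_d^2r^k$. In particular,
$$\text{a Boolean model satisfying (H1), with all }\mu_{Z(s)}\in\mathcal N,\text{ belongs to }\mathcal P.\tag{1}$$

### 2.3. Worst-case bias and variance

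Let $\mathcal K$ be the set of $\kappa\in C_c^\infty(\mathbb R^d)$ with $\int\kappa p=p(0)$ for every polynomial $p$ of degree at most $\ell$. For $\kappa\in\mathcal K$ put
$$W(\kappa)=\sup\Big\{\Big|\int\kappa g-g(0)\Big|:\ [g]_\beta\le1\Big\}<\infty .$$
A *design* is a Borel measure $\Pi$ on $\mathcal N$ whose mean $\int\nu\,\Pi(d\nu)$ is dominated by Lebesgue measure. It describes an arrangement of shapes with density at most one. For $\kappa\in C_c^\infty$, or $\kappa\geq0$ Borel, put
$$V(\kappa)=\sup_{\Pi\text{ design}}\int\nu(\kappa)^2\,\Pi(d\nu).$$
Our constant is
$$A=A(\mathcal N,\beta)=\inf_{\kappa\in\mathcal K}\big\{W(\kappa)+\sqrt{V(\kappa)}\big\}.\tag{2}$$

Since $V(\kappa)\le\|\kappa\|_1\sup_{\nu\in\mathcal N}\nu(|\kappa|)$, the function $\sqrt V$ is a finite seminorm on $C_c^\infty$. It is translation invariant, so Jensen's inequality gives
$$V(\kappa*\phi)\le V(\kappa)\quad\text{for every mollifier }\phi.\tag{3}$$
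Let $\kappa_r=r^{-d}\kappa(\cdot/r)$. Then $\nu(\kappa_r)=r^{-k}\nu_{0,r}(\kappa)$, and $\Pi$ is a design exactly when the image of $r^{-k}\Pi$ under $\nu\mapsto\nu_{0,r}$ is one. Hence $V(\kappa_r)=r^{-k}V(\kappa)$, while $W(\kappa_r)=r^\beta W(\kappa)$. It follows that, for $c_1,c_2>0$,
$$\inf_{\kappa\in\mathcal K}\big\{c_1W(\kappa)+c_2\sqrt{V(\kappa)}\big\}=A\,c_1^{k/(2\beta+k)}c_2^{2\beta/(2\beta+k)}.\tag{4}$$

## 3. Optimal deviation bounds for the mean density

Let $D\subset\mathbb R^d$ be compact. Suppose that, for some $q\ge0$, its covering number at scale $r\le1$ lies between two positive multiples of $r^{-q}$. A point has $q=0$, and a full-dimensional cube has $q=d$. Write $\|g\|_D=\sup_D|g|$.

An estimator is any family $(\widehat\lambda(x))_{x\in D}$ of measurable functions of the sample. Probabilities and expectations involving $\|\cdot\|_D$ are outer ones if necessary. Given $p_N\in(0,1/2]$, put
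$$t_N=\frac{q\log N}{2\beta+k}+\log\frac1{p_N},\qquad r_N=\Big(\frac{2Mt_N}{L^2N}\Big)^{\frac1{2\beta+k}},\qquad u_N=Lr_N^\beta .\tag{5}$$

**Theorem 2 (Exact minimax deviations).** *Let $\mathcal P$ be as in the Assumptions, and suppose that $t_N\to\infty$ and $t_N/N\to0$. Then $0<A<\infty$, and the following hold for every $\varepsilon\in(0,A)$.*

*(i) There are estimators $\widehat\lambda_N$ and a constant $C$ such that, for all large $N$ and all $v\ge0$,*
$$\sup_{\Theta\in\mathcal P}\mathbb P\Big(\|\widehat\lambda_N-\lambda_\Theta\|_D>\big(A+\varepsilon+Cv/t_N\big)u_N\Big)\le p_Ne^{-v}.$$

*(ii) There is a sequence $\omega_N\to\infty$ such that, for all large $N$ and every estimator $\widehat\lambda$,*
$$\sup_{\Theta\in\mathcal P}\mathbb P\Big(\|\widehat\lambda-\lambda_\Theta\|_D>(A-\varepsilon)u_N\Big)\ge1-e^{-\omega_Np_N}.$$
*This remains true if the supremum is restricted to the Boolean models in $\mathcal P$ with finitely many polyhedral grain shapes and smooth bounded germ intensities. The models used depend on $N$.*

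The estimator in (i) is built as follows. Take $\kappa\in\mathcal K$ and $V'>V(\kappa)$ with $W(\kappa)+\sqrt{V'}<A+\varepsilon/2$. Let $\psi(z)=\operatorname{sgn}(z)\log(1+|z|+z^2/2)$ be Catoni's function. With $r=r_N$, put
$$Y_i(x)=\int_{\Theta^{(i)}}\kappa_r(y-x)\,\mathscr H^n(dy),\qquad \tau=\frac{r^ku_N}{M\sqrt{V'}},\qquad \widehat m(x)=\frac1{N\tau}\sum_{i=1}^N\psi(\tau Y_i(x)).\tag{6}$$
Replacing $\psi$ by the identity gives a kernel estimator of the type used in [2, 5].

We then interpolate. Let $S=\{z\in\mathbb N_0^d:z_1+\dots+z_d\le\ell\}$, and let $(e_z)_{z\in S}$ be the associated Lagrange basis of the polynomials of degree at most $\ell$. For a small fixed $\rho>0$, take a minimal $\rho r$-net $x_1,\dots,x_J$ of $D$ and set
$$\widehat\lambda_N(x)=\sum_{z\in S}e_z\Big(\frac{x-x_j}{r}\Big)\,\widehat m(x_j+rz),\tag{7}$$
where $x_j$ is a net point nearest to $x$. For $\beta\le1$ this is just $\widehat m(x_j)$.

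**Theorem 3 (Explicit constants and kernels).** *Let $0<\beta\le1$, and let $\mathcal N$ be $\mathcal N_{\rm flat}$ or $\mathcal N_\gamma$ with $\gamma\geq 1$. Then*
$$A^{2\beta+k}=\frac1{c^{\,k}}\left(\frac{(k+\beta)(k+2\beta)}{2a\beta^2}\right)^{\beta},\tag{8}$$
*with $a$ and $c$ as in the table. The infimum in (2) is approached by mollifications of a dilate of the probability density $\kappa^*$, which vanishes for $|x|\geq1$.*

| Case | $a$ | $c$ | $\kappa^*(x)$ for $\lvert x\rvert<1$, up to a factor |
|---|---|---|---|
| (F1) $\mathcal N_{\rm flat}$, $n=1$ | $b_{d-1}$ | $\dfrac{\Gamma(\frac{k+\beta}2)\,\Gamma(\frac d2)}{\Gamma(\frac k2)\,\Gamma(\frac{d+\beta}2)}$ | $\displaystyle\int_{\lvert x\rvert}^1\frac{s^{\beta-1}\,ds}{\sqrt{s^2-\lvert x\rvert^2}}$ |
| (F2) $\mathcal N_{\rm flat}$, $n\ge2$ | $\dfrac{d\,b_d}{n\,b_n}$ | $\dfrac k{k+\beta}$ | $\lvert x\rvert^{\beta-n}$ |
| (R) $\mathcal N_\gamma$ | $\dfrac{b_d}{\gamma\,b_n}$ | $\dfrac{k(d+\beta)}{d(k+\beta)}$ | $\displaystyle\int_{\lvert x\rvert}^1s^{\beta-n-1}\,ds$ |

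## 4. Statistical properties and confidence bands

In this section $\mathcal P$ and $D$ are as above, and infima run over all estimators.

**Corollary 4 (Shortest confidence bands).** *Suppose that $t_N\to\infty$ and $t_N/N\to0$. Let $\delta_N^*$ be the infimum of the numbers $\delta$ for which some band $\widehat\lambda\pm\delta$ contains $\lambda_\Theta$ on $D$ with probability at least $1-p_N$, for every $\Theta\in\mathcal P$. Then $\delta_N^*\sim Au_N$.*

*Proof.* Use Theorem 2 with $v=0$, noting that $1-e^{-\omega p}>p$ for $\omega\ge2$ and $0<p\le1/2$. □

**Corollary 5 (Optimal moderate deviation rate).** *Let $\delta_N\to0$ and $v_N:=N\delta_N^{2+k/\beta}\to\infty$. If $q>0$, assume also that $v_N/\log N\to\infty$. Then*
$$\lim_{N\to\infty}\frac1{v_N}\log\inf_{\widehat\lambda}\sup_{\Theta\in\mathcal P}\mathbb P\big(\|\widehat\lambda-\lambda_\Theta\|_D>\delta_N\big)=-I^*,\qquad I^*=\frac1{2ML^{k/\beta}A^{2+k/\beta}} .$$

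*Proof.* Take $p_N=e^{-sv_N}$ with $s>0$. Then $t_N\sim sv_N$, and Corollary 4 gives $\delta_N^*\sim(s/I^*)^{\beta/(2\beta+k)}\delta_N$. Hence the minimax probability is eventually at most $p_N$ if $s<I^*$, and at least $p_N$ if $s>I^*$. □

**Corollary 6 (Sup-norm risk).** *If $q>0$, then for every $s\geq1$*
$$\inf_{\widehat\lambda}\sup_{\Theta\in\mathcal P}\big(\mathbb E\|\widehat\lambda-\lambda_\Theta\|_D^s\big)^{1/s}\sim A\,L^{\frac k{2\beta+k}}\Big(\frac{2qM}{2\beta+k}\,\frac{\log N}N\Big)^{\frac\beta{2\beta+k}} .$$

*Proof.* Take $p_N=1/2$. The probability in Theorem 2(ii) tends to one, which gives the lower bound. Integrating the tail bound in (i) gives the upper bound. □

## 5. Noteworthy examples

### 5.1. Smooth fibres and surfaces

Suppose that the part of each grain inside any ball of radius $r$ lies on an $n$-dimensional Lipschitz graph with constant at most $\vartheta(r)$, where $\vartheta(r)\to0$ as $r\to0$. Project the rescaled piece onto the plane through one of its points parallel to the base of the graph. Points move by at most $2\vartheta(r)$, and the image measure has density at most $(1+\vartheta(r)^2)^{n/2}$.

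So Lemma 1 applies to $\mathcal N_{\rm flat}$ with $\epsilon(r)=C\vartheta(r)^2$ for small $r$. Condition (H2) then holds, for a suitable $\eta$, whenever $\epsilon'(r)\to0$. For $\beta=1$ and $D$ a full-dimensional cube, Theorem 3 and Corollary 6 give:

| Model | $A$ | $\kappa^*(x)$, $\lvert x\rvert<1$ | Minimax sup-norm risk |
|---|---|---|---|
| Fibres in $\mathbb R^2$ | $(3\pi/4)^{1/3}$ | $\pi^{-1}\operatorname{arccosh}(1/\lvert x\rvert)$ | $(\pi LM\log N/N)^{1/3}$ |
| Surfaces in $\mathbb R^3$ | $3^{1/3}$ | $(2\pi\lvert x\rvert)^{-1}$ | $(6LM\log N/N)^{1/3}$ |

### 5.2. Rough grains

If all grains satisfy $\mu_Z(B_r(x))\le\gamma b_nr^n$ for all $x$ and all $r\le r_0$, then Lemma 1 applies to $\mathcal N_\gamma$ with $\epsilon(r)=0$ for $r\le r_0$. Rectifiability is not needed. Assumption $(\overline{A1})$ of [5] implies such a bound with $\gamma=\max\{1,2^n\widetilde\gamma/b_n\}$. Hence every Boolean model of [5] that satisfies (H1) is covered.

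For $d=2$, $n=1$ and $\beta=1$ we get $A^3=8\gamma/\pi$. This exceeds the value $3\pi/4$ for smooth fibres even when $\gamma=1$.

### 5.3. Boolean models of unit discs

The grains behind Theorem 2(ii) shrink with $N$. At a single point, grains of fixed size already give the rate, and in the main cases also the constant.

**Proposition 7.** *Let $\mathcal N=\mathcal N_{\rm flat}$ and $D=\{x\}$. Let $\mathcal P_0\subset\mathcal P$ consist of the Boolean models whose grains are $n$-dimensional discs of radius one.*

*(a) If $n\le2$ and $\beta\le1$, then Theorem 2(ii) holds with the supremum taken over $\mathcal P_0$.*

*(b) For all $n$ and $\beta$, the minimax mean square error at $x$, over $\mathcal P_0$ or over $\mathcal P$, has exact order $N^{-2\beta/(2\beta+k)}$.*

With $\beta=2$, part (b) shows that the order $N^{-4/(4+d-n)}$ obtained in [2] cannot be improved uniformly over these classes.

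## 6. Discussion and concluding remarks

Setting formally $k=q=1$, $a=2$ and $c=1$ in (8) and Corollary 6 gives the constant of [12] for $\beta\le1$. A random set thus behaves, as far as rates are concerned, like a random vector of dimension $d-n$. Its geometry enters the constant through $a$ and $c$.

Theorem 2 answers the minimax version of the question in [5] about Poisson independence. Within $\mathcal P$, dependence between grains costs nothing to first order, provided the estimator is truncated. For Boolean models with a common upper density bound, truncation is unnecessary (Remark 9). We do not claim a full deviation principle for each fixed non-Boolean model.

The estimator uses $\mathcal N,\beta,L,M$ and $p_N$, and we do not treat adaptation. For $\beta>1$ the constant is characterized by (2) but not evaluated. We also leave open whether the sup-norm constant decreases when all grains are required to have a fixed size.

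## Appendix A: Proofs of the main theorems

From (5) we have $r_N\to0$ and
$$Nr_N^ku_N^2=2Mt_N,\qquad q\log\frac1{r_N}+\log\frac1{p_N}=t_N+O(\log t_N).\tag{9}$$

### A.1. Proof of Theorem 2(i)

**Lemma 8.** *For every $\kappa\in C_c^\infty$,*
$$\limsup_{r\to0}\ \sup_{\Theta\in\mathcal P}\ \sup_x\ r^{-k}\,\mathbb E\big[(\mu_\Theta)_{x,r}(\kappa)^2\big]\le MV(\kappa).$$

*Proof.* By scaling we may assume that $\kappa$ is supported in the open unit ball $O$. Take any $\Theta_i\in\mathcal P$, $x_i$ and $r_i\to0$. Let $\Pi_i$ be the law of $(\mu_{\Theta_i})_{x_i,r_i}$ divided by $Mr_i^k$. Its mean is dominated by Lebesgue measure, and $\int\alpha^2\,d\Pi_i\le\eta(r_i)/M$. Put $\epsilon_i=\eta(r_i)^{1/4}$, fix $\varepsilon>0$, and split $\int\mu(\kappa)^2\,\Pi_i(d\mu)$ into three parts.

Since $|\mu(\kappa)|\le C(1+\alpha(\mu))$, the set $\{\alpha>\epsilon_i\}$ contributes at most $2C^2(1+\epsilon_i^{-2})\eta(r_i)/M$, which tends to zero. The set $\{|\mu(\kappa)|\le\varepsilon\}$ contributes at most $\varepsilon\|\kappa\|_1$.

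The remaining set $E_i$ satisfies $\Pi_i(E_i)\le\|\kappa\|_1/\varepsilon$. Map each $\mu\in E_i$ measurably to some $\nu\in\mathcal N$ with $\operatorname{dist}(\mu,\nu)\le2\epsilon_i$. As $\mathcal N$ is compact, the images of $\Pi_i|_{E_i}$ converge weakly, along a subsequence, to a finite measure $\Pi$. For every Lipschitz $f\ge0$ supported in $O$,
$$\int\nu(f)\,d\Pi=\lim_i\int_{E_i}\mu(f)\,d\Pi_i\le\int f .$$
So the image of $\Pi$ under $\nu\mapsto\nu|_O$ is a design. Along the same subsequence,
$$\int_{E_i}\mu(\kappa)^2\,d\Pi_i\to\int\nu(\kappa)^2\,d\Pi\le V(\kappa).$$
Since the sequences and $\varepsilon$ were arbitrary, the lemma follows. □

*Proof of Theorem 2(i).* Consider (6), and write $\lambda=\lambda_\Theta$ and $Y=Y_1(x)=r^{-k}(\mu_{\Theta^{(1)}})_{x,r}(\kappa)$. By (H1) and Lemma 8, for large $N$, uniformly in $x$ and $\Theta$,
$$|\mathbb EY-\lambda(x)|\le u_NW(\kappa),\qquad\mathbb EY^2\le\sigma^2:=MV'r^{-k}.$$
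We have $e^{\pm\psi(z)}\le1\pm z+z^2/2$. Therefore, as in [6, Proposition 2.1],
$$\mathbb Ee^{\pm\psi(\tau Y)}\le\exp\big(\pm\tau\,\mathbb EY+\tau^2\sigma^2/2\big).\tag{10}$$
By Markov's inequality, $|\widehat m(x)-\mathbb EY|\le\tau\sigma^2/2+t/(N\tau)$ outside an event of probability at most $2e^{-t}$. By (9), this gives
$$|\widehat m(x)-\lambda(x)|\le u_N\Big(W(\kappa)+\frac{1+t/t_N}2\sqrt{V'}\Big).\tag{11}$$
Take $t=\log(2J|S|/p_N)+v$. Then (11) holds at all the nodes $x_j+rz$ with probability at least $1-p_Ne^{-v}$. As $J\le C(\rho r)^{-q}$, (9) gives $t\le(1+o(1))t_N+v$.

It remains to control the interpolation. For $|y|\le\rho\leq1$ we have $\sum_z|e_z(y)|\le1+C\rho$ and $\sum_{z\ne0}|e_z(y)|\le C\rho$, with $C$ independent of $\rho$. Formula (7) reproduces the Taylor polynomial of $\lambda$ of degree $\ell$ at $x_j$. The Taylor remainder vanishes at $x_j$, is at most $Cu_N$ at the other nodes $x_j+rz$, and is at most $C\rho^\beta u_N$ at $x$. Hence
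$$\|\widehat\lambda_N-\lambda\|_D\le(1+C\rho)\max_{j,z}|(\widehat m-\lambda)(x_j+rz)|+C(\rho+\rho^\beta)u_N .$$
Choosing $\rho$ small proves (i). □

**Remark 9.** Consider Boolean models in $\mathcal P$ whose grains satisfy a common bound $\mu_Z(B_r(x))\le Cr^n$ for $r\le r_0$. Each grain contributes $O(\tau r^{-k})=O(u_N)$ to $\tau Y$. The Poisson exponential formula then gives
$$\log\mathbb Ee^{\pm\tau(Y-\mathbb EY)}\le(1+O(u_N))\,\tau^2\operatorname{Var}(Y)/2 .$$
This can replace (10), so on this subclass (i) holds with $\psi$ equal to the identity.

### A.2. Proof of Theorem 2(ii)

We first describe the perturbations of the mean density that Boolean models can produce. Consider finite families $(Z_j,f_j,h_j)$ in which $Z_j$ is polyhedral, $\mu_{Z_j}\in\mathcal N$, $0\le f_j\in C_c^\infty$, $h_j\in C^\infty$, and
$$\sum_jf_j*\mu_{Z_j}\le1,\qquad\sum_j\int h_j^2f_j\le1.\tag{12}$$
Let $\mathcal G\subset C_c^\infty$ be the set of the resulting functions
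$$g=\sum_j(h_jf_j)*\mu_{Z_j}.$$
It is translation invariant and contains $0$. It is also convex: concatenate two families and multiply their $f_j$ by the two weights.

The images of the measures $f_j(y)\,dy$ under $y\mapsto\mu_{y+Z_j}$ add up to a design. So $|\int\kappa g|\le\sqrt{V(\kappa)}$ for $g\in\mathcal G$, by the Cauchy–Schwarz inequality. If moreover $[g]_\beta\le1$, then $g(0)\le A$. Such a $g$ with $g(0)>0$ is obtained by translating a nonnegative nonzero element of $\mathcal G$ and multiplying it by a small constant. Hence $A>0$, and $A<\infty$ because $\mathcal K$ is nonempty.

The next two lemmas show that the bound $g(0)\le A$ is sharp.

**Lemma 10.** *If $\kappa\in C^\infty$, $\chi\in C_c^\infty$ and $0\le\chi\le1$, then $\sup_{g\in\mathcal G}\int\kappa g\ge\sqrt{V(\chi\kappa)}$.*

*Proof.* Let $(Z_j,f_j)$ satisfy the first condition in (12). Put
$$H_j(y)=\int\kappa(y+z)\,\mu_{Z_j}(dz),\qquad\Sigma=\sum_j\int H_j^2f_j .$$
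If $\Sigma>0$, the choice $h_j=H_j/\sqrt\Sigma$ gives $g\in\mathcal G$ with $\int\kappa g=\sqrt\Sigma$. So it suffices to show that $\sup\Sigma\ge V(\chi\kappa)$.

Take a design $\Pi$ and $\varepsilon>0$. Restrict $\Pi$ to $\{|\nu(\chi\kappa)|>\varepsilon\}$ and take the image under $\nu\mapsto\chi\nu$. The result is a finite design $\Pi'$ with
$$\int\nu(\kappa)^2\,d\Pi'\ge\int\nu(\chi\kappa)^2\,d\Pi-\varepsilon\|\chi\kappa\|_1 .$$
Let $Q$ be a closed cube whose interior contains $\operatorname{supp}\chi$. Apply (S3) and intersect the grains with $Q$. This shows that each $\chi\nu$ is a weak limit of measures $\mu_Z\in\mathcal N$ with $Z\subset Q$ polyhedral. Consequently $\Pi'$ is a weak limit of finite sums $\sum_jc_j\delta_{\mu_{Z_j}}$, with such grains and with $c_j>0$.

Fix a mollifier $\phi$ and put $f_j=c_j\phi/(1+\varepsilon)$. Along the approximation, the functions $\phi*\sum_jc_j\mu_{Z_j}$ are equicontinuous and supported in a fixed compact set. They therefore converge uniformly to $\phi*\int\nu\,d\Pi'\le1$. So the first condition in (12) eventually holds, and
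$$\Sigma\to\frac1{1+\varepsilon}\iint\nu(\kappa(y+\cdot))^2\,\phi(y)\,dy\,\Pi'(d\nu).$$
Now shrink the support of $\phi$ to the origin, let $\varepsilon\to0$, and take the supremum over $\Pi$. □

**Lemma 11.** *For every $A'<A$ there is $g\in\mathcal G$ with $[g]_\beta<1$ and $g(0)>A'$.*

*Proof. Step 1: duality.* Let $\mathcal H$ be the set of $g$ with $[g]_\beta\le1$ whose Taylor polynomial of degree $\ell$ at $0$ vanishes. It is convex, and compact for locally uniform convergence. For $\kappa\in\mathcal K$ we have $W(\kappa)=\max_{g\in\mathcal H}(-\int\kappa g)$.

We use Fan's minimax theorem [8] in the following form. If a real function is concave and continuous in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, then the maximum over the first and the infimum over the second commute. This gives $g_1\in\mathcal H$ with
$$\sqrt{V(\kappa)}-\int\kappa g_1\ge A\qquad\text{for all }\kappa\in\mathcal K.$$

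Let $m(\kappa)$ be the vector of moments of $\kappa\in C_c^\infty$ of order at most $\ell$. The map $m$ is onto, and $\mathcal K=m^{-1}(m_0)$, where $m_0$ is the moment vector of $\delta_0$. The function
$$\Phi(y)=\inf\Big\{\sqrt{V(\kappa)}-\int\kappa g_1:\ m(\kappa)=y\Big\}$$
is convex, positively homogeneous and never $+\infty$. Since $\Phi(m_0)\ge A$, it is finite everywhere. Hence it dominates a linear form that agrees with it at $m_0$.

This form can be written $m(\kappa)\mapsto\int\kappa p$, with $p$ a polynomial of degree at most $\ell$ and $p(0)\ge A$. Then $g_2=g_1+p$ satisfies $g_2(0)\ge A$ and
$$[g_2]_\beta\le1,\qquad\Big|\int\kappa g_2\Big|\le\sqrt{V(\kappa)}\quad\text{for all }\kappa\in C_c^\infty.\tag{13}$$

*Step 2: localization.* Fix $\varepsilon>0$, and let $g_3$ be a mollification of $g_2$ with $g_3(0)>A-\varepsilon$. By (3), $g_3$ also satisfies (13). Moreover $g_3$ and each of its derivatives are bounded. Indeed, their values are integrals of $g_2$ against translates of a fixed test function, and $V$ is translation invariant.

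Take $\chi_1\in C_c^\infty$ with $0\le\chi_1\le1$ and $\chi_1(0)=1$. Put $\chi=\chi_1(\cdot/R)$ and $g_4=\chi g_3$. By Leibniz's rule, $D^\ell g_4-\chi D^\ell g_3$ has $C^1$ norm $O(1/R)$. The $(\beta-\ell)$-Hölder constant of $\chi$ is $O(R^{\ell-\beta})$. So $[g_4]_\beta<1+\varepsilon$ for large $R$.

*Step 3: approximation.* We show that $g_4$ lies in the closure $\overline{\mathcal G}$ of $\mathcal G$ in $(C_c^\infty,\|\cdot\|_{C^{\ell+1}})$. Let $T$ be a continuous linear functional on this space, and let $\phi$ be a mollifier. The smooth function $\kappa(x)=T(\phi(\cdot-x))$ satisfies $\int\kappa g=T(g*\phi)$ for $g\in C_c^\infty$. By (13) for $g_3$ and Lemma 10,
$$T(g_4*\phi)=\int\chi\kappa g_3\le\sqrt{V(\chi\kappa)}\le\sup_{g\in\mathcal G}T(g*\phi)\le\sup_{g\in\mathcal G}T(g).$$
The last step holds because $g*\phi\in\overline{\mathcal G}$, by convexity and translation invariance. Shrinking $\phi$ gives $T(g_4)\le\sup_{\mathcal G}T$, so $g_4\in\overline{\mathcal G}$ by the Hahn–Banach theorem.

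Since $[\cdot]_\beta\le C\|\cdot\|_{C^{\ell+1}}$, some $g\in\mathcal G$ has $[g]_\beta<1+\varepsilon$ and $g(0)>A-\varepsilon$. For small $\varepsilon$, the function $g/(1+\varepsilon)$ is as required. □

We also need a standard testing bound.

**Lemma 12.** *Let $\Lambda$ be a finite measure, let $\zeta$ be a function with $|\zeta|\le\zeta_0\le1/2$, and let $I=\frac12\int\zeta^2d\Lambda$. Under equal prior weights, every test between Poisson processes with intensities $(1\pm\zeta)\Lambda$ errs with probability at least*
$$\tfrac12\exp\big(-(1+2\zeta_0)I-6\sqrt I\big).$$

*Proof.* Let $X_\pm$ be the log-likelihood ratios with respect to intensity $\Lambda$. Under that intensity,
$$\mathbb EX_\pm=\int\big(\log(1\pm\zeta)\mp\zeta\big)\,d\Lambda\ge-(1+2\zeta_0)I,\qquad\operatorname{Var}X_\pm=\int\log^2(1\pm\zeta)\,d\Lambda\le8I .$$
Thus $\mathbb E\min(X_+,X_-)\ge-(1+2\zeta_0)I-2\sqrt{8I}$. The Bayes error equals $\frac12\mathbb Ee^{\min(X_+,X_-)}$, and Jensen's inequality completes the proof. □

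*Proof of Theorem 2(ii).* Fix a small $\varepsilon>0$. Take $g$ from Lemma 11 with $g(0)>A-\varepsilon$, together with its family $(Z_j,f_j,h_j)$, and put $F=\sum_jf_j*\mu_{Z_j}$. Choose $R$ such that $g$, $F$ and all $f_j$ are supported in $B_R$. Set
$$M'=(1-\varepsilon)M,\qquad r=(1-\varepsilon)r_N,\qquad u=Lr^\beta .$$

Let $x_1,\dots,x_J$ be a maximal $\Delta r$-separated subset of $D$, where $\Delta>2R$ is a constant with
$$2\|D^\ell g\|_\infty\le[g]_\beta(\Delta-2R)^{\beta-\ell}.$$
Then $J\ge c_0r^{-q}$ for some $c_0>0$. For $\xi\in\{-1,1\}^J$ put
$$g_\xi=u\sum_i\xi_i\,g\big((\cdot-x_i)/r\big).$$
We have $[g_\xi]_\beta\le L[g]_\beta<L$. For two points in different balls $B_{Rr}(x_i)$ this follows from the choice of $\Delta$, and for all other pairs it follows by scaling.

*The models.* Let $\Theta_\xi$ be the Boolean model with the following two kinds of grains. First, for each $j$, grains $rZ_j$ are placed with germ intensity
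$$r^{-n}\sum_i\big[(M'+\xi_iuh_j)f_j\big]\Big(\frac{y-x_i}r\Big),$$
which is nonnegative for large $N$. Together they contribute the mean density $M'F_r+g_\xi$, where $F_r=\sum_iF((\cdot-x_i)/r)\le1$.

Second, grains $\rho Z_1$ are placed with germ intensity $M'(1-F_r)/\mathscr H^n(\rho Z_1)$. They contribute $M'(1-F_r*\bar\mu_\rho)$, where $\bar\mu_\rho$ is $\mu_{\rho Z_1}$ normalized to mass one. Therefore
$$\lambda_{\Theta_\xi}=\lambda_0+g_\xi,\qquad\lambda_0=M'(1+F_r-F_r*\bar\mu_\rho).$$
For fixed $N$, $\lambda_0\to M'$ in $C^{\ell+1}$ as $\rho\to0$. So for large $N$ we can choose $\rho=\rho_N$ such that every $\Theta_\xi$ satisfies (H1). By (1), every $\Theta_\xi$ then belongs to $\mathcal P$.

*The testing problem.* Give $\xi$ the uniform prior, and reveal all germs and their types in all $N$ samples. This can only help the statistician. The germs of the second kind carry no information about $\xi$. Those of the first kind split into $J$ independent blocks, one in each $B_{Rr}(x_i)$, and the law of block $i$ depends only on $\xi_i$.

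Each block is a testing problem as in Lemma 12, with $\zeta_0=O(u)$. By (12), (9) and $k\geq1$,
$$I=\frac{Nr^ku^2}{2M'}\sum_j\int h_j^2f_j\le(1-\varepsilon)^{2\beta+k-1}t_N\le(1-\varepsilon)^{2\beta}t_N .$$
So the Bayes error $\pi_N$ of one block is at least $\exp\big(-((1-\varepsilon)^{2\beta}+o(1))t_N\big)$. By (9),
$$\omega_N:=J\pi_N/p_N\to\infty .$$
The posterior is a product over blocks. Hence no procedure recovers all of $\xi$ with probability greater than $(1-\pi_N)^J\le e^{-\omega_Np_N}$.

Finally, $\lambda_{\Theta_\xi}(x_i)=\lambda_0(x_i)+\xi_iug(0)$. If $\|\widehat\lambda-\lambda_{\Theta_\xi}\|_D<ug(0)$, the signs of $\widehat\lambda(x_i)-\lambda_0(x_i)$ recover $\xi$. So for some $\xi$ the error is at least $ug(0)$ with probability at least $1-e^{-\omega_Np_N}$. Since $ug(0)>(1-\varepsilon)^\beta(A-\varepsilon)u_N$ and $\varepsilon$ is arbitrary, (ii) follows. □

### A.3. Proof of Theorem 3

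**Lemma 13.** *$\mathcal N_{\rm flat}$ and $\mathcal N_\gamma$, $\gamma\geq1$, are classes of shapes. Moreover, a rotation invariant measure $\nu$ with $\nu(B_s)\le\gamma b_ns^n$ for all $s>0$ belongs to $\mathcal N_\gamma$.*

*Proof.* Properties (S1) and (S2) are immediate. To get (S3) for $\nu\le\mu_P$, divide a large cube of $P$ into small cubes, and replace the mass in each by a concentric cube of the same measure.

For $\mathcal N_\gamma$, truncation, mollification and multiplication by $1-\varepsilon$ reduce (S3) to the following case: $\nu$ has compact support and a bounded density, and $\nu(B_s(y))\le(1-\varepsilon)\gamma b_ns^n$ for all balls. Take a cubic grid of mesh $\rho$. At the centre of each cell put an $n$-cube whose measure is the $\nu$-mass of that cell. Its side is $O(\rho^{d/n})=o(\rho)$, and the union $Z$ of these cubes satisfies $\mu_Z\to\nu$ as $\rho\to0$.

For small $\rho$, a ball of radius $s\le\rho/4$ meets at most one of the cubes, so it has mass at most $b_ns^n$. For $s>\rho/4$, use $\mu_Z(B_s(y))\le\nu(B_{s+\rho\sqrt d}(y))$. This is at most $Cs^d\le b_ns^n$ when $s\le s_0$, with $s_0$ independent of $\rho$. It is at most $\gamma b_ns^n$ when $s>s_0$ and $\rho$ is small. Hence $\mu_Z\in\mathcal N_\gamma$.

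For the last claim, let $B=B_s(y)$ and let $\theta$ be uniform on the unit sphere. Put $t(\theta)=\sup\{t\ge0:t\theta\in B\}$, with $\sup\emptyset=0$. In polar coordinates,
$$\nu(B)\le\mathbb E\,\nu(B_{t(\theta)})\le\gamma b_n\,\mathbb E\,t(\theta)^n .$$
The map $x\mapsto x/|x|$ on $\partial B\setminus\{0\}$ has Jacobian at most $|x|^{1-d}$. The area formula therefore gives $\mathbb E\,t(\theta)^{d-1}\le s^{d-1}$. Since $n\le d-1$, Jensen's inequality gives $\mathbb E\,t(\theta)^n\le s^n$. □

*Proof of Theorem 3.* Put $h(s)=(1-s^\beta)_+$ and
$$\|h\|^2=\int_0^\infty h(s)^2\,aks^{k-1}ds=\frac{2a\beta^2}{(k+\beta)(k+2\beta)} .$$
By (4), formula (8) is equivalent to
$$\inf_{\kappa\in\mathcal K}\big\{cW(\kappa)+\|h\|\sqrt{V(\kappa)}\big\}=1.\tag{14}$$

*Step 1: an extremal design.* For $s>0$ define $\nu_s\in\mathcal N$ as follows.

- (F1) $\nu_s$ is length measure on a line at distance $s$ from the origin.
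- (F2) $\nu_s=\mu_{P\setminus B_s}$, where $P$ is an $n$-plane through the origin.
- (R) $\nu_s$ is the rotation invariant measure with $\nu_s(B_t)=\gamma b_nt^n\mathbf 1_{\{t\ge s\}}$. It lies in $\mathcal N_\gamma$ by Lemma 13.

Give $s$ the intensity $aks^{k-1}ds$, apply an independent uniform rotation, and call the resulting measure $\Pi$. We claim that, for every bounded Borel function $f$,
$$\int f(s)\,\nu\;d\Pi=\mathbb E[f(U|x|)]\,dx,\tag{15}$$
where $U$ is a random variable in $[0,1]$ with $\mathbb EU^\beta=c$.

In case (F1), $\Pi$ gives the line a uniform direction $\theta$ and a Lebesgue distributed offset in $\theta^\perp$. So (15) holds with $U$ the length of the projection of a fixed unit vector onto $\theta^\perp$. Then $U^2$ has the law $\mathrm{Beta}(k/2,1/2)$.

In case (F2), the rotational average of $\mu_P$ has density $1/(a|x|^k)$. So the left side of (15) has density $|x|^{-k}\int_0^{|x|}f(s)ks^{k-1}ds$, and $U^k$ is uniform.

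In case (R), the left side gives $B_t$ the mass $b_dt^n\int_0^tf(s)ks^{k-1}ds$. Differentiating shows that $U=1$ with probability $k/d$, and that otherwise $U^k$ is uniform.

In all three cases, $\mathbb EU^\beta$ is the tabulated value of $c$.

Taking $f=1$ in (15) shows that $\Pi$ is a design. Now take $f=h$ and put $g(x)=\mathbb Eh(U|x|)$. Since $\beta\le1$, we have $|h(s)-h(t)|\le|s-t|^\beta$, so $[g]_\beta\le c$. By the Cauchy–Schwarz inequality, $|\int\kappa g|\le\|h\|\sqrt{V(\kappa)}$. Therefore
$$1=g(0)\le cW(\kappa)+\|h\|\sqrt{V(\kappa)}\qquad\text{for all }\kappa\in\mathcal K.$$

*Step 2: an extremal kernel.* Define probability measures $\sigma_s$ on $B_s$ as follows.

- (F1) $\sigma_s$ has density $(\pi as^k)^{-1}(s^2-|x|^2)^{-1/2}$ on $\{|x|<s\}$. This is the classical density, going back to Archimedes, whose integral along all chords is the same.
- (F2) $\sigma_s$ is uniform on the sphere $\partial B_s$.
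- (R) $\sigma_s$ is uniform on the ball $B_s$.

Let $w(s)=(k+\beta)s^{k+\beta-1}$ on $(0,1)$. For Borel $f\ge0$, let $\kappa[f]$ be the density of $\int_0^1f(s)\sigma_s\,w(s)\,ds$. In cases (F1) and (R) we take the version obtained by integrating the densities of $\sigma_s$. In case (F2) we take $\kappa[f](x)=f(|x|)w(|x|)/(db_d|x|^{d-1})$. The probability density $\kappa^*=\kappa[1]$ has the form shown in the table.

In each case $\int|x|^\beta d\sigma_1=k/(c(k+\beta))$. This is immediate in cases (F2) and (R). In case (F1), the projection of $\sigma_1$ onto a hyperplane is uniform on the unit ball of $\mathbb R^k$. Its $\beta$-th moment is $k/(k+\beta)$, and by rotation invariance it also equals $c\int|x|^\beta d\sigma_1$. Consequently
$$c\int|x|^\beta\kappa^*(x)\,dx=\frac k{k+2\beta}.\tag{16}$$

For $\nu\in\mathcal N$, define a measure $m_\nu$ on $(0,1)$ by $m_\nu(f)=\nu(\kappa[f])$. We claim that
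$$m_\nu(ds)\le\frac{w(s)}{as^k}\,ds.\tag{17}$$
In case (F1), the density of $\sigma_s$ integrates to $1/(as^k)$ or to $0$ along every line. In case (F2), a plane $P$ at distance $z$ from the origin has $\mu_P(B_s)=b_n(s^2-z^2)_+^{n/2}$. Because $n\ge2$, the derivative of this function is at most $nb_ns^{n-1}$. In case (R), we have $\nu(B_s)/(b_ds^d)\le1/(as^k)$. This proves (17) in all cases.

By (17), $m_\nu$ has no atoms and $m_\nu((s,1))\le G(s):=\frac{k+\beta}{a\beta}(1-s^\beta)$. Hence
$$\nu(\kappa^*)^2=2\int m_\nu((s,1))\,m_\nu(ds)\le2\,\nu(\kappa[G]).$$
Integrating with respect to an arbitrary design gives
$$V(\kappa^*)\le2\int_0^1Gw=\frac{2(k+\beta)}{a(k+2\beta)},\qquad\text{that is,}\qquad\|h\|\sqrt{V(\kappa^*)}\le\frac{2\beta}{k+2\beta}.\tag{18}$$

For a mollifier $\phi$ we have $\kappa^**\phi\in\mathcal K$ and $W(\kappa^**\phi)\le\int|x|^\beta(\kappa^**\phi)$. Shrink $\phi$ and use (3), (16) and (18). The infimum in (14) is then at most
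$$\frac k{k+2\beta}+\frac{2\beta}{k+2\beta}=1 .$$
This proves (14). The statement about $\kappa^*$ follows from the scaling used in (4). □

### A.4. Proof of Proposition 7

Take $x=0$. Let $T$ be a uniform $n$-dimensional subspace, and write $y=y_T+y_T^\perp$ for the orthogonal decomposition. Let $K$ and $\chi$ be bounded, compactly supported radial functions on $\mathbb R^k$ and $\mathbb R^n$ respectively. Put $M'=(1-\varepsilon)M$ and $u=Lr^\beta$. Place unit discs with centre $y$ and direction $T$ with germ intensity
$$f_\pm(y,T)=b_n^{-1}\big(M'\pm uK(y_T^\perp/r)\,\chi(y_T)\big).$$
Let $\bar\chi(y)$ be the average of $\chi$ over the unit disc centred at $y$. The mean densities, and the quantity $I$ of Lemma 12, are
$$\lambda_\pm(x)=M'\pm u\,\mathbb E\big[K(x_T^\perp/r)\,\bar\chi(x_T)\big],\qquad I=\frac{Nr^ku^2}{2M'}\,\frac{\|K\|_2^2\,\|\chi\|_2^2}{b_n}.$$

(a) For $n\le2$ we have $a=b_k$ and $c=\mathbb E|e_T^\perp|^\beta$, where $e$ is a unit vector. For $n=1$ this was seen in Section A.3. For $n=2$ it holds because $db_d=2\pi b_{d-2}$ and $|e_T^\perp|^2$ has the law $\mathrm{Beta}(k/2,1)$.

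Take $r=(1-\varepsilon)r_N$, let $\chi$ be the indicator of the unit disc, and let
$$K(z)=(1-\varepsilon)A\,h\big(|z|/(Ac)^{1/\beta}\big).$$
By (8), $\|K\|_2\le1$. The function $\bar\chi$ is Lipschitz, with $0\le\bar\chi\le1=\bar\chi(0)$. Hence $[\lambda_\pm]_\beta\le(1-\varepsilon)L+O(u)$, and by (1) both models lie in $\mathcal P_0$ for large $N$. Moreover $\lambda_\pm(0)=M'\pm(1-\varepsilon)Au$ and $I\le(1-\varepsilon)^{2\beta}t_N$. The testing argument of Section A.2, with $J=1$, proves (a).

(b) Take $r=N^{-1/(2\beta+k)}$. Take $K$ and $\chi$ smooth with $K(0)\bar\chi(0)>0$, and with $K$ so small in $C^{\ell+1}$ that $[\lambda_\pm]_\beta\le L$ for all $r\le1$. Both models lie in $\mathcal P_0$ for large $N$. Since $I$ is bounded, Lemma 12 bounds the testing error away from zero. As $\lambda_+(0)-\lambda_-(0)$ has order $r^\beta$, the lower bound follows.

For the upper bound, take any $\kappa\in\mathcal K$. By (H1) and Lemma 8, the estimator $N^{-1}\sum_iY_i(0)$ with this bandwidth has mean square error $O(r^{2\beta}+N^{-1}r^{-k})$, uniformly over $\mathcal P$. □
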